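# Robust solvability of extended generalized equations and Lipschitzian stability modulo compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized equations
$$0\in F(y)+Q(y),$$
with set-valued mappings $F$ and $Q$ between Banach spaces, that remain solvable under every additive perturbation of sufficiently small uniform norm and Lipschitz constant. The main result treats a maximal monotone sum $F+Q$ on an arbitrary Banach space. In this case the existence property holds if and only if, near the origin, the solution map $(F+Q)^{-1}$ is nonempty-valued, bounded, and Lipschitzian with respect to the Hausdorff measure of noncompactness. Up to an absolute factor, the supremum of the admissible Lipschitz constants is the reciprocal of the corresponding modulus. We also consider a strictly differentiable base with a closed convex-graph field, both taking values in a space with an unconditional basis. For such systems partial sequential normal compactness is necessary for the mere persistence of a solution. For strictly differentiable equations in arbitrary Banach spaces we characterize the persistent solutions completely.

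*Keywords:* Variational analysis; Generalized equations; Robust solvability; Lipschitzian stability; Sequential normal compactness; Monotone operators; Measures of noncompactness

## 1. Introduction

Stability theorems of infinite-dimensional variational analysis carry compactness assumptions that are invisible in finite dimensions. These assumptions enter the proofs when one passes to weak limits. It is natural to ask whether they belong only to the method, or whether every system with stable solutions has to satisfy them.

Mordukhovich and Nam [16] studied extended generalized equations, in which the base $F$ and the field $Q$ are both set-valued. At a fixed value of the parameter such an equation reads
$$0\in G(y):=F(y)+Q(y),\qquad F,Q\colon Y\rightrightarrows Z. \tag{1.1}$$
This model covers set-valued variational inequalities, where $Q$ is a normal cone mapping, and stationarity systems $0\in\partial\varphi(y)+\partial\psi(y)$ with nonsmooth costs and constraints. Its canonical solution map is
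$$S(x):=\{y\in Y\mid x\in F(y)+Q(y)\},\qquad x\in Z. \tag{1.2}$$

The Lipschitzian stability theorem [16, Theorem 5.3] combines coderivative conditions with sequential normal compactness assumptions on $F$ and $Q$. It rests on the criterion of [15, Theorem 4.10], in which partial sequential normal compactness (PSNC) is necessary for the Lipschitz-like property. Later work has refined the calculus [4], extended the criterion [17], and clarified its relation to strong regularity in finite dimensions [14].

Here we start from a much weaker requirement, which involves no estimate and no continuous dependence. We ask only that
$$f(y)\in F(y)+Q(y) \tag{1.3}$$
have *some* solution whenever $f$ has small uniform norm and small Lipschitz constant. We call this *robust solvability*. It can be obtained from the contraction principle, from compactness, or from their combination in the fixed point theorem of Darbo [7,12]. We prove that for monotone systems the last of these sufficient conditions is also necessary.

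**Main result (Theorem 4.2).** *Let $Y$ be any Banach space and let $F+Q\colon Y\rightrightarrows Y^*$ be maximal monotone. Then (1.1) is robustly solvable if and only if $S$ is nonempty-valued and bounded on some ball around the origin and, for some $\ell\ge0$ and all subsets $A$ of this ball,*
$$\chi(S(A))\le\ell\,\chi(A),$$
*where $\chi$ is the Hausdorff measure of noncompactness.*

Thus robust existence forces a linear estimate for the solution map modulo compact sets. For convex stationarity systems obeying the subdifferential sum rule, this is a quadratic growth condition (Corollary 4.3). For pointwise subdifferential fields in $L^2$ with a compact monotone base, robust solvability is equivalent to ordinary Lipschitz continuity of $S$ (Corollary 4.4).

The second group of results requires no monotonicity. Let the base be strictly differentiable, let the field have a closed convex graph, and let $Z$ have an unconditional basis. If PSNC fails at a solution, then an arbitrarily small Lipschitzian perturbation erases all solutions near it and changes no others (Theorem 5.1 and Corollary 5.2). For equations no basis is needed, and we obtain a complete characterization (Theorem 5.3).

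Three lines of earlier work are close to ours. The radius theorems [8,11] measure the perturbations that destroy metric regularity, a loss that need not affect solvability. The theory of stably solvable and epi mappings [2,21] gives sufficient conditions for solvability under noncompact perturbations, and Furi [10] showed by an example that such perturbations can destroy it. Finally, Lin and Sternfeld [13], following Benyamini and Sternfeld [5], constructed Lipschitzian maps without fixed points on noncompact closed convex sets. Our Theorem 3.1 develops their use of a polygonal ray into a form that applies to arbitrary multifunctions. We know of no earlier necessary and sufficient condition for robust solvability of general maximal monotone inclusions.

Section 2 collects definitions and standard facts. Section 3 constructs perturbations without solutions. Section 4 treats monotone generalized equations, and Section 5 treats systems with differentiable bases.

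All spaces are real Banach spaces. We write $\mathbb B$ for the closed unit ball of the space in question, $B(x,r):=x+r\mathbb B$, and $t^+:=\max\{t,0\}$. Products carry the sum norm, $\operatorname{dist}(y,\emptyset):=\infty$, $1/0:=\infty$, and $1/\infty:=0$.

## 2. Basic definitions and preliminaries

Let $\mathcal P(\delta,\eta)$ be the set of all $\delta$-Lipschitzian mappings $f\colon Y\to\eta\mathbb B\subset Z$. Note that $y$ solves (1.3) exactly when $y\in S(f(y))$.

**Definition 2.1** (Robust solvability). For $U\subset Y$, let $\operatorname{rad}(G;U)$ be the supremum of those $\delta>0$ for which there is $\eta>0$ such that (1.3) has a solution in $U$ for every $f\in\mathcal P(\delta,\eta)$. It is zero if there is no such $\delta$.

(i) Equation (1.1) is *robustly solvable in $U$* if $\operatorname{rad}(G;U)>0$. We omit $U$ when $U=Y$.

(ii) A solution $\bar y$ of (1.1) is *robust* if the infimum of $\operatorname{rad}(G;U)$ over all neighborhoods $U$ of $\bar y$ is positive.

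Part (ii) is a Lipschitzian counterpart of the classical notion of an essential fixed point.

For a bounded set $A$, let $\chi(A)$ be the infimum of those $r>0$ for which finitely many balls of radius $r$ cover $A$. The function $\chi$ vanishes exactly on relatively compact sets, is subadditive, and is unchanged by taking closed convex hulls. Moreover, $\chi(A\cup A')=\max\{\chi(A),\chi(A')\}$, and $\chi(A)\le r$ if $A\subset E+r\mathbb B$ with $\dim E<\infty$. By Kuratowski's theorem, a decreasing sequence of nonempty closed sets with $\chi\to0$ has a nonempty compact intersection.

**Definition 2.2** (Essential Lipschitzian bound). Let $\operatorname{lip}_eS$ be the infimum of those $\ell\ge0$ for which there is $\eta>0$ such that $\eta\mathbb B\subset\operatorname{dom}S$, the set $S(\eta\mathbb B)$ is bounded, and
$$\chi(S(A))\le\ell\,\chi(A)\quad\text{for all }A\subset\eta\mathbb B. \tag{2.1}$$
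It is $\infty$ if there is no such $\ell$. We call $S$ *essentially Lipschitzian* if $\operatorname{lip}_eS<\infty$.

A Lipschitzian map sends a ball of radius $t$ into one ball of radius $\ell t$. Condition (2.1) allows finitely many balls of any radius larger than $\ell t$.

Following [15,16], $S$ is *Lipschitz-like* around $(0,\bar y)\in\operatorname{gph}S$ if there are $\ell\ge0$ and a neighborhood $V$ of $\bar y$ with $S(x)\cap V\subset S(x')+\ell\|x-x'\|\mathbb B$ for all small $x,x'$. If in addition the graph is locally closed, then $\bar y$ is robust. Indeed, for $\ell\delta<1$ and small $\eta$ one can choose $y_0=\bar y$ and $y_{k+1}\in S(f(y_k))$ with $\|y_{k+1}-y_k\|\le(\ell\delta)^k\ell\eta$.

Let $\widehat N$ denote the Fréchet normal cone. The mapping $S$ is *PSNC* at $(0,\bar y)$ if, whenever $(y_k,z_k)\to(\bar y,0)$ in $\operatorname{gph}G$ and $(y_k^*,z_k^*)\in\widehat N((y_k,z_k);\operatorname{gph}G)$,
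$$\big[\|y_k^*\|\to0,\ \ z_k^*\xrightarrow{w^*}0\big]\ \Longrightarrow\ \|z_k^*\|\to0 .$$
For a convex-graph mapping $H$, all the coderivatives of [16] coincide with
$$D^*H(y,q)(z^*):=\{y^*\mid (y^*,-z^*)\in\widehat N((y,q);\operatorname{gph}H)\}.$$

We use the following standard facts.

**(P1)** A monotone operator on a Banach space is locally bounded at the interior points of its domain [19, Theorem 2.28]. We apply this to $S\colon Y^*\rightrightarrows Y\subset Y^{**}$.

**(P2)** Every bounded sequence in $Y$ with no convergent subsequence has a subsequence $\{y_k\}$ for which there are $y_0\in Y$ and a bounded sequence $\{b_j\}\subset Y^*$ with $\langle b_j,y_k-y_0\rangle=\delta_{jk}$ for all $j,k\ge1$. Indeed, a translate of the sequence contains a basic sequence bounded away from zero [1, Section 1.5], and its coordinate functionals extend to $Y$.

**(P3)** If $C$ is a continuous affine image of a bounded closed convex subset of a Banach space, then $\operatorname{int}\operatorname{cl}C=\operatorname{int}C$ [20].

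## 3. Lipschitzian perturbations without solutions

The first result is the main tool of the paper. Its hypothesis compares the solutions over each edge of a polygonal ray only with those over the convex hull of the *earlier* vertices. This is what allows the ray to be built by induction.

**Theorem 3.1** (Perturbations generated by escaping solutions). *Let $S\colon Z\rightrightarrows Y$ be any multifunction, and let $\{z_k\}_{k\ge1}\subset Z$ have diameter $\Delta<\infty$. Put*
$$A_m:=S([z_m,z_{m+1}]),\qquad D_m:=S(\operatorname{co}\{z_1,\dots,z_m\}).$$
*Suppose that for some $s>0$*
$$\|y-y'\|\ge s\quad\text{whenever }y\in A_m,\ y'\in D_{m-1},\ m\ge2. \tag{3.1}$$
*Then there is a $(96\Delta/s)$-Lipschitzian mapping $f\colon Y\to\operatorname{co}\{z_k\}$ such that $y\notin S(f(y))$ for all $y\in Y$. Moreover, $f(y)=z_1$ if $\operatorname{dist}(y,\bigcup_mA_m)\ge s/2$.*

**Proof.** For $\theta\ge1$ define $p(\theta)\in\ell_1$ by $p_k(\theta):=(1-|\theta-k|)^+$. Then
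$$\|p(\theta)-p(\theta')\|_1\ge\min\{1,|\theta-\theta'|\}. \tag{3.2}$$
This is clear if the two supports are disjoint. If both contain an index $k$, it follows from the identity $\theta-k=p_{k+1}(\theta)-p_{k-1}(\theta)$, with $p_0:=0$, and the same identity for $\theta'$.

Parametrize the ray by $P(\theta):=\sum_kp_k(\theta)z_k$ for $\theta\ge1$, and put $P(\theta):=z_1$ for $\theta<1$. Then $\|P(\theta)-P(\theta')\|\le\Delta\min\{1,|\theta-\theta'|\}$.

Next let
$$\alpha_m(y):=\big(1-2\operatorname{dist}(y,A_m)/s\big)^+ .$$
If $m'\le m-2$, then $A_{m'}\subset D_{m-1}$, so by (3.1) the numbers $\alpha_m(y)$ and $\alpha_{m'}(y)$ cannot both be positive. Hence $\alpha(y)$ is supported on at most two consecutive indices. We can therefore write
$$\alpha(y)=r\,p(\theta),\qquad r:=\|\alpha(y)\|_1,\quad\theta\ge1,$$
where $\theta$ is unique if $r>0$. It also follows that $\|\alpha(y)-\alpha(y')\|_1\le8\|y-y'\|/s$.

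Put $\kappa(r):=\min\{1,2r\}$ and $\nu(r):=\max\{-2,\min\{2,8r-6\}\}$, and define
$$f(y):=(1-\kappa(r))\,z_1+\kappa(r)\,P(\theta+\nu(r)). \tag{3.3}$$
This equals $z_1$ if $r=0$.

Let $(r,\theta)$ and $(r',\theta')$ correspond to $y$ and $y'$, and put $\beta:=\|\alpha(y)-\alpha(y')\|_1$, so that $|r-r'|\le\beta$. By (3.2), replacing $\theta$ with $\theta'$ changes (3.3) by at most
$$2r\Delta\|p(\theta)-p(\theta')\|_1\le2\Delta(\beta+|r-r'|)\le4\Delta\beta .$$
For fixed $\theta'$, expression (3.3) is $8\Delta$-Lipschitzian in $r$, because $\kappa$ varies only on $[0,1/2]$ and $\nu$ only on $[1/2,1]$. Thus $\|f(y)-f(y')\|\le12\Delta\beta\le96\Delta\|y-y'\|/s$.

Suppose finally that $y\in S(f(y))$. If $f(y)$ lies on the ray, then $y$ belongs to some $A_m$, and so $r\ge1$. By (3.3), $f(y)$ lies on the ray unless $0<r<1/2$ and $\theta>3$. Two cases remain.

If $r\ge1$, then $f(y)=P(\theta+2)$, so $y\in A_m$ for $m=\lfloor\theta\rfloor+2$. This gives $\alpha_m(y)=1$, whereas $p_m(\theta)=0$.

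If $0<r<1/2$ and $\theta>3$, let $m=\lfloor\theta\rfloor$. Then $f(y)$ lies on the segment from $z_1$ to $P(\theta-2)$, so $y\in D_{m-1}$. By (3.1) we get $\alpha_m(y)=0$, whereas $rp_m(\theta)>0$.

Both cases are impossible. $\square$

The next two statements are used in Section 5 to remove solutions locally.

**Corollary 3.2** (Ranges of infinite codimension). *There is an absolute constant $L$ with the following property. Let $T\colon Y\to Z$ be a bounded linear operator whose range has infinite algebraic codimension, and let $\varepsilon>0$. Then there are a linear operator $\pi\colon Z\to\ell_\infty$ with $\|\pi\|\le1$ and $\|\pi T\|\le\varepsilon$, and an $L$-Lipschitzian mapping $\Theta\colon\ell_\infty\times[0,\infty)\to Z$, such that*
$$\Theta(w,0)=0,\qquad\pi\Theta(w,\tau)\ne w\quad\text{for all }w\text{ and all }\tau>0 .$$

**Proof.** For a finite-dimensional subspace $E\subset Z$, the induced operator $Y\to Z/E$ is not surjective, so its adjoint is not bounded below. We can thus choose inductively unit functionals $b_k$ and vectors $z_k\in2\mathbb B$ with
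$$\|T^*b_k\|\le\varepsilon,\qquad\langle b_k,z_k\rangle=1,\qquad\langle b_k,z_j\rangle=0\ \text{ for }j<k.$$
Let $\pi z:=(\langle b_k,z\rangle)_k$. The coordinates $m$ and $m+1$ of $\pi((1-\mu)z_m+\mu z_{m+1})$ are at least $1-3\mu$ and $\mu$, respectively. Both coordinates vanish on $\pi(\operatorname{co}\{z_1,\dots,z_{m-1}\})$. Hence Theorem 3.1 applies to $S=\pi$ with $s=1/4$ and $\Delta\le4$.

It yields a $1536$-Lipschitzian mapping $\Psi\colon\ell_\infty\to2\mathbb B$ such that $\pi\Psi(w)\ne w$ for all $w$, and $\Psi(w)=z_1$ for $\|w\|\ge3$. Put $\Theta(w,\tau):=\tau\Psi(w/\tau)$ and $\Theta(w,0):=0$. This mapping is $1536$-Lipschitzian in $w$. Since $\Psi$ is constant outside $3\mathbb B$, it is $(2+3\cdot1536)$-Lipschitzian in $\tau$. $\square$

The device of cutting off tails in the next proof comes from the theory of smooth approximation; see Moulis [18].

**Lemma 3.3** (Avoiding a cone). *Let $Z$ have an unconditional basis $\{e_n\}$ with linear span $Z_{00}$, and let $K\subset Z$ be a cone with $0\in K$ and $K+Z_{00}\ne Z$. Then there is a Lipschitzian mapping $\Theta\colon Z\times[0,\infty)\to Z$ such that $\Theta(w,0)=0$ and $\Theta(w,\tau)-w\notin K$ for all $w$ and all $\tau>0$.*

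**Proof.** Renorm $Z$ so that the basis is $1$-unconditional. For $w=\sum_nw_ne_n$ and $\tau>0$ put
$$\rho_n(w):=\Big\|\sum_{k\ge n}w_ke_k\Big\|,\qquad m_n:=\min\{1,(2-\rho_n(w)/\tau)^+\},\qquad R(w,\tau):=\sum_nm_nw_ne_n,$$
and let $R(w,0):=0$. Then $\|R(w,\tau)\|\le2\tau$, and $w-R(w,\tau)\in Z_{00}$ for $\tau>0$.

Let $\tau\ge\tau'$ and $d:=\|w-w'\|+\tau-\tau'$. If $d\ge\tau/2$, then $\|R(w,\tau)-R(w',\tau')\|\le8d$. Otherwise $\tau'>\tau/2$. In that case every index with $m_n\ne0$ or $m_n'\ne0$ satisfies $\rho_n(w)\le3\tau$, and hence $|m_n-m_n'|\le6d/\tau$. Unconditionality gives
$$\|R(w,\tau)-R(w',\tau')\|\le(6d/\tau)\,3\tau+\|w-w'\|\le19d .$$
It remains to take $u\notin K+Z_{00}$ and put $\Theta(w,\tau):=R(w,\tau)+\tau u$. $\square$

## 4. Robust solvability of monotone generalized equations

In this section $Z=Y^*$ and $G=F+Q$ is monotone. To apply Theorem 3.1 we first need compactness of the solution sets over simplices.

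**Lemma 4.1** (Robust solvability implies properness). *Let $G$ be monotone. Suppose that $S(\eta\mathbb B)$ is bounded and that (1.3) is solvable for all $f\in\mathcal P(\delta,\eta)$. Then $S(A)$ is relatively compact for every compact set $A\subset\operatorname{int}\eta\mathbb B$.*

**Proof.** Suppose not. By (P2) there are $x\in A$, pairs $(x_k,y_k)\in\operatorname{gph}S$ with $x_k\in A$ and $\|x_k-x\|\le4^{-k}$, and affine functions
$$\xi_j(y):=\langle b_j,y-y_0\rangle\quad\text{with}\quad\xi_j(y_k)=\delta_{jk},\quad\|b_j\|\le C .$$
Let $R$ bound both the diameter of $S(\eta\mathbb B)$ and all the functions $|\xi_j|$ on this set. Let $\tilde\xi_j$ be the truncation of $\xi_j$ to $[-R,R]$.

Write $\sigma\in(0,1/2]$ as $\sigma=\lambda2^{-m}+\mu2^{-m-1}$ with an integer $m\ge1$, $0<\lambda\le1$, and $\mu=1-\lambda$. Put $q_m(\sigma):=\lambda$, $q_{m+1}(\sigma):=\mu$, and $q_j(\sigma):=0$ for all other $j$. The path $\sigma\mapsto\sum_j2^{-j}q_j(\sigma)b_j$ is bounded and $3C$-Lipschitzian. We can therefore fix $\varepsilon>0$ so small that
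$$f(y):=x+\varepsilon\sum_{j\ge1}2^{-j}\big(q_j(\phi(y))-\tilde\xi_j(y)\big)b_j \tag{4.1}$$
belongs to $\mathcal P(\delta,\eta)$ for *every* $1$-Lipschitzian function $\phi\colon Y\to(0,1/2]$.

To choose $\phi$, take an integer $m_0\ge1$ with $2^{1-m_0}R/\varepsilon\le1/64$, and consider the sets
$$\Sigma_m:=\big\{y\ \big|\ \xi_j(y)\le1/8\text{ for all }j<m,\ \ \max\{\xi_m(y),\xi_{m+1}(y)\}\ge3/8\big\}.$$
If $|m-m'|\ge2$, the distance between $\Sigma_m$ and $\Sigma_{m'}$ is at least $1/(4C)$. Hence the $1$-Lipschitzian function
$$\phi(y):=\min\Big\{2^{-m_0},\ \inf_m\big[2^{-m-2}+\operatorname{dist}(y,\Sigma_m)\big]\Big\}$$
is positive everywhere.

Let $y$ solve (1.3) for the resulting $f$. Then $y\in S(\eta\mathbb B)$, so $\tilde\xi_j(y)=\xi_j(y)$. Write $\sigma:=\phi(y)$ as above, and note that $m\ge m_0$. For $k=m,m+1$, monotonicity gives
$$\langle f(y)-x,y_k-y\rangle\le\langle x_k-x,y_k-y\rangle\le4^{-m}R .$$
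Averaging these inequalities with the weights $\lambda,\mu$ and using (4.1), we obtain
$$\varepsilon\sum_j2^{-j}\big(q_j(\sigma)-\xi_j(y)\big)^2\le4^{-m}R .$$
Thus $|q_j(\sigma)-\xi_j(y)|\le1/8$ for all $j\le m+1$, and so $y\in\Sigma_m$. But then $\phi(y)\le2^{-m-2}<\sigma$, a contradiction. $\square$

We can now prove the main result.

**Theorem 4.2** (Characterization of robust solvability). *Let $Y$ be an arbitrary Banach space, and let $G=F+Q\colon Y\rightrightarrows Y^*$ be maximal monotone. Then (1.1) is robustly solvable if and only if $S$ is essentially Lipschitzian. More precisely,*
$$\frac1{\operatorname{lip}_eS}\le\operatorname{rad}G\le\frac{2^{17}}{\operatorname{lip}_eS}. \tag{4.2}$$
*The upper estimate holds for every monotone $G$.*

**Proof.** The lower estimate is the classical argument of [7,12]. Let $\ell$ and $\eta$ be as in Definition 2.2, let $\ell\delta<1$, and let $f\in\mathcal P(\delta,\eta)$. By maximality, $\Phi:=S\circ f$ has a closed graph and convex values. These values are nonempty, and $\chi(\Phi(C))\le\ell\delta\,\chi(C)$ for bounded $C$. The sets $C_0:=\operatorname{cl}\operatorname{co}S(\eta\mathbb B)$ and $C_{k+1}:=\operatorname{cl}\operatorname{co}\Phi(C_k)$ therefore decrease to a nonempty compact convex set invariant under $\Phi$. The Kakutani–Fan–Glicksberg theorem provides a fixed point of $\Phi$, which solves (1.3).

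For the upper estimate, let $G$ be monotone and let $0<\delta<\operatorname{rad}G$. Choose $\eta>0$ such that (1.3) is solvable for all $f\in\mathcal P(\delta,\eta)$. Constant perturbations show that $\eta\mathbb B\subset\operatorname{dom}S$. By (P1) we may decrease $\eta$ so that $S(\eta\mathbb B)$ is bounded. It suffices to prove that
$$\chi(S(A))\le\frac{2^{17}}\delta\,\chi(A)\quad\text{for all }A\subset\frac\eta{100}\mathbb B. \tag{4.3}$$

*Step 1: localization.* Assume that $a:=\chi(S(A))>0$, and fix $t$ with $\chi(A)<t<\eta/50$. Cover $A$ by finitely many balls of radius $t$, and $S(A)$ by finitely many balls of radius $9a/8$. For some pair of centers $c\in Y^*$ and $w\in Y$, the set
$$W:=S\big(A\cap B(c,t)\big)\cap B(w,9a/8)\quad\text{satisfies}\quad\chi(W)=a. \tag{4.4}$$
Since $\|c\|<3\eta/100$, we have $B(c,37t)\subset\operatorname{int}\eta\mathbb B$.

*Step 2: construction of the ray.* Start with $E_1:=\mathbb Rw$. Given a finite-dimensional subspace $E_k\subset Y$, relation (4.4) provides $y_k\in W$ with $\operatorname{dist}(y_k,E_k)\ge7a/8$. Choose $x_k\in B(c,t)$ with $y_k\in S(x_k)$. Choose also a unit functional $b_k$ that vanishes on $E_k$ and satisfies $\langle b_k,y_k\rangle\ge7a/8$. Put
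$$z_k:=x_k+36t\,b_k\in B(c,37t).$$
The set $D_k=S(\operatorname{co}\{z_1,\dots,z_k\})$ is relatively compact by Lemma 4.1. Hence there is a finite-dimensional subspace $E_{k+1}$ containing $E_k$ and $y_k$ such that
$$D_k\subset E_{k+1}+\frac a{16}\mathbb B. \tag{4.5}$$

*Step 3: solutions escape along the ray.* Let $y\in S(z)$ with $z=\lambda z_m+\mu z_{m+1}$, where $\lambda,\mu\ge0$ and $\lambda+\mu=1$. Put
$$u:=\lambda b_m+\mu b_{m+1},\qquad\hat y:=\lambda y_m+\mu y_{m+1}.$$
By monotonicity,
$$\begin{aligned}
0&\le\lambda\langle z-x_m,y-y_m\rangle+\mu\langle z-x_{m+1},y-y_{m+1}\rangle\\
&=36t\langle u,y-\hat y\rangle+\lambda\mu\langle x_{m+1}-x_m,y_{m+1}-y_m\rangle\\
&\le36t\langle u,y-\hat y\rangle+\tfrac98ta .
\end{aligned}$$
Therefore $\langle u,y\rangle\ge\langle u,\hat y\rangle-a/32$.

By construction $\langle b_{m+1},y_m\rangle=0$. Since $\langle b_m,w\rangle=0$, we also have $\langle b_m,y_{m+1}\rangle\ge-9a/8$. Consequently,
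$$\langle u,\hat y\rangle\ge\tfrac78a(\lambda^2+\mu^2)-\tfrac98a\lambda\mu\ge\tfrac5{32}a,$$
and so $\langle u,y\rangle\ge a/8$.

On the other hand, $\|u\|\le1$ and $u$ vanishes on $E_m$. For $m\ge2$, inclusion (4.5) thus gives $\langle u,y'\rangle\le a/16$ for all $y'\in D_{m-1}$. This proves (3.1) with $s=a/16$.

*Step 4: conclusion.* Apply Theorem 3.1 with $\Delta\le74t$. We obtain $f\colon Y\to\eta\mathbb B$ for which (1.3) has no solution and whose Lipschitz constant is at most
$$96\cdot74\cdot16\,t/a<2^{17}t/a .$$
This mapping cannot belong to $\mathcal P(\delta,\eta)$, so $a<2^{17}t/\delta$. Letting $t\downarrow\chi(A)$ gives (4.3). $\square$

For convex stationarity systems the criterion can be read off from the objective. The result is a counterpart, modulo compact sets, of the quadratic growth characterization of metric regularity in [3].

**Corollary 4.3** (Stationary points of convex problems). *Let $\varphi,\psi$ be lower semicontinuous convex functions on a Banach space $Y$ such that $\vartheta:=\varphi+\psi$ is proper and $\partial\vartheta=\partial\varphi+\partial\psi$. Let $M_\varepsilon(x)$ be the set of $\varepsilon$-minimizers of $\vartheta-\langle x,\cdot\rangle$. The following are equivalent:*

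(a) *The equation $0\in\partial\varphi(y)+\partial\psi(y)$ is robustly solvable.*

(b) *There are $\kappa,\eta>0$ such that, for $\|x\|\le\eta$ and $0<\varepsilon\le\eta$, the set $M_\varepsilon(x)$ is nonempty and bounded, and $\chi(M_\varepsilon(x))\le\kappa\sqrt\varepsilon$.*

**Proof.** The operator $\partial\vartheta$ is maximal monotone, so (a) means that $\operatorname{lip}_eS<\infty$. The Brøndsted–Rockafellar theorem [19] gives
$$M_\varepsilon(x)\subset S\big(B(x,\sqrt\varepsilon)\big)+\sqrt\varepsilon\,\mathbb B .$$
Hence (a) implies (b).

Assume (b). Kuratowski's theorem shows that $S(x)=\bigcap_\varepsilon M_\varepsilon(x)\ne\emptyset$ for small $x$. By (P1), $S$ is bounded near the origin. For a subset $A$ of a small ball around the origin, take $a$, $t$, and $W$ as in Step 1 above. Fix $x'\in A\cap B(c,t)$ and $y'\in W\cap S(x')$.

Every $y\in W$ lies in $S(x)$ for some $x\in B(c,t)$, whence
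$$\vartheta(y)-\vartheta(y')-\langle x',y-y'\rangle\le\langle x-x',y-y'\rangle\le\tfrac92ta=:\varepsilon .$$
Thus $W\subset M_\varepsilon(x')$, and $\varepsilon\le\eta$ if the ball is small enough. It follows that $a\le\kappa\sqrt{9ta/2}$, and so $\operatorname{lip}_eS\le9\kappa^2/2$. $\square$

For pointwise fields of the kind arising in optimal control, the qualification "modulo compact sets" disappears.

**Corollary 4.4** (Robust solvability and Lipschitzian stability in $L^2$). *Let $Y=L^2(0,1;\mathbb R^n)$. Let $F\colon Y\to Y$ be monotone and continuous, and suppose that it maps bounded sets to relatively compact ones. Let $\phi$ be a proper lower semicontinuous convex function on $\mathbb R^n$, and put*
$$Q(y):=\{q\in Y\mid q(s)\in\partial\phi(y(s))\text{ a.e.}\}.$$
*The following are equivalent:*

(a) *Equation (1.1) is robustly solvable.*

(b) *The function $\phi$ is strongly convex.*

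(c) *The mapping $S$ is single-valued and Lipschitz continuous on all of $Y$.*

**Proof.** The sum $F+Q$ is maximal monotone. Under (b) it is strongly monotone, which gives (c). The contraction principle shows that (c) implies (a).

Assume (a). By Theorem 4.2, estimate (2.1) holds for some $\ell$ and $\eta$. Take $\bar q\in Q(\bar y)$ with $F(\bar y)+\bar q=0$, and take any two pairs $(v,w),(v',w')\in\operatorname{gph}\partial\phi$.

Divide $[0,\varepsilon]$ into $2^k$ equal intervals. Let $(y_k,q_k)$ take the values $(v,w)$ and $(v',w')$ alternately on these intervals, and let it equal $(\bar y,\bar q)$ elsewhere. For small $\varepsilon$, all the points $x_k:=F(y_k)+q_k$ lie in $\eta\mathbb B$. Orthogonality of the Rademacher functions and compactness of $F$ give
$$\chi(\{y_k\})=\tfrac12\sqrt\varepsilon\,|v-v'|,\qquad\chi(\{x_k\})\le\tfrac12\sqrt\varepsilon\,|w-w'| .$$
Hence $|v-v'|\le\ell|w-w'|$.

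Thus $\partial\phi^*$ is single-valued and Lipschitzian on its domain, which is therefore closed. This domain has no boundary points, since a nonempty subdifferential at such a point is unbounded. So $\phi^*$ has a Lipschitzian gradient on $\mathbb R^n$, which is equivalent to (b). $\square$

**Example 4.5** (Unique solvability and PSNC).

(i) Let $G=-\Delta_p$ on $W_0^{1,p}$ of a bounded domain, where $p>2$. This operator is a homeomorphism onto the dual space. With the gradient norm we have $S(t\mathbb B)=t^{1/(p-1)}\mathbb B$, and so $\operatorname{lip}_eS=\infty$. Hence $-\Delta_py=f(y)$ has no solution for some $f$ of arbitrarily small uniform norm and Lipschitz constant.

(ii) Let $F=0$, and let $Q$ be the normal cone mapping of the compact set $\{y\in\ell_2\mid|y_k|\le1/k\}$. Then $\operatorname{lip}_eS=0$ and $\operatorname{rad}G=\infty$. However, $(0,e_k)\in\widehat N((0,0);\operatorname{gph}G)$ for all $k$, so $S$ is not PSNC at $(0,0)$. Thus (2.1) cannot be replaced by PSNC in Theorem 4.2.

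## 5. Normal compactness and Lipschitzian stability for differentiable bases

We now drop monotonicity. Throughout this section $\bar y$ solves (1.1) and
$$G=g+H,$$
where $g\colon Y\to Z$ is strictly differentiable at $\bar y$ with derivative $T$, and $H\colon Y\rightrightarrows Z$ has a closed convex graph. This covers set-valued bases $F=g+F_0$ for which $F_0+Q$ has a closed convex graph. It also covers constraint systems $g(y)\in C$, $y\in\Omega$, with closed convex sets $C$ and $\Omega$.

Put $\bar q:=-g(\bar y)$ and $h(y):=g(y)-g(\bar y)-T(y-\bar y)$, and let
$$K_1:=\big\{T(y-\bar y)+q-\bar q\ \big|\ (y,q)\in\operatorname{gph}H\cap B((\bar y,\bar q),1)\big\},\qquad K:=\mathbb R_+K_1 .$$
Then $K$ is a convex cone, and $G(y)\subset h(y)+K$ for all $y$. Consider the finite codimension condition
$$K+E=Z\quad\text{for some finite-dimensional subspace }E\subset Z, \tag{5.1}$$
which is related to the compactly epi-Lipschitzian property of convex sets [6]. Robinson's regularity condition is the case $E=\{0\}$.

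**Theorem 5.1** (Removal of solutions). *Suppose that (5.1) fails, and that either*

(a) *$Z$ has an unconditional basis, or*

(b) *$H\equiv\{0\}$.*

*Then for every $\delta>0$, every sufficiently small open ball $V$ centered at $\bar y$, and every $\eta>0$, there is $f\in\mathcal P(\delta,\eta)$ that vanishes outside $V$ and for which (1.3) has no solution in $V$.*

**Proof.** In case (a) we first check that $K+Z_{00}\ne Z$. Otherwise $Z$ is the union of the sets $n(K_1+E_n\cap\mathbb B)$, where $E_n:=\operatorname{span}\{e_1,\dots,e_n\}$. By Baire's theorem and (P3), some $K+E_n$ has an interior point $z_0$. The convex cone $K+E_n+\mathbb Rz_0$ then equals $Z$, which is (5.1). We can therefore take $\Theta$ from Lemma 3.3.

Let $L$ be a Lipschitz constant of $\Theta$ in case (a), and the constant of Corollary 3.2 in case (b). Put $\varepsilon:=\delta/(3L)$. In case (a) let $\omega:=h$. In case (b) we have $K=T(Y)$, so we can take $\pi$ and $\Theta$ from Corollary 3.2 and let $\omega:=\pi g$. In both cases $\omega$ is $2\varepsilon$-Lipschitzian on $B(\bar y,r)$ for all small $r>0$.

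Let $V$ be the interior of such a ball. Choose $0<\gamma\le\varepsilon$ with $L\gamma r\le\eta$, and define
$$f(y):=\Theta\big(\omega(y),\,\gamma(r-\|y-\bar y\|)^+\big).$$
This mapping is $\delta$-Lipschitzian on $B(\bar y,r)$ and vanishes outside $V$, so it is $\delta$-Lipschitzian on $Y$. It is bounded by $\eta$.

For $y\in V$ we have $f(y)\notin h(y)+K$ in case (a), and $\pi f(y)\ne\pi g(y)$ in case (b). In either case $f(y)\notin G(y)$. $\square$

**Corollary 5.2** (Necessity of normal compactness). *Let (a) or (b) of Theorem 5.1 hold.*

(i) *Suppose that $\bar y$ is robust, or that it is the only solution in a set in which (1.1) is robustly solvable. Then (5.1) holds and $S$ is PSNC at $(0,\bar y)$.*

(ii) *The mapping $S$ is Lipschitz-like around $(0,\bar y)$ if and only if $\bar y$ is robust and*
$$0\in T^*z^*+D^*H(\bar y,\bar q)(z^*)\ \Longrightarrow\ z^*=0. \tag{5.2}$$

**Proof.** In (i), condition (5.1) follows directly from Theorem 5.1. It makes the convex set $K_1+E\cap\mathbb B$ absorbing. By Baire's theorem and (P3), there is $c>0$ with
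$$c\mathbb B\subset K_1+E\cap\mathbb B. \tag{5.3}$$

Take sequences as in the definition of PSNC, and put $q_k:=z_k-g(y_k)$, so that $q_k\to\bar q$. For $(y,q)\in\operatorname{gph}H\cap B((\bar y,\bar q),1)$, the curve
$$s\mapsto\big(y_k+s(y-y_k),\ g(y_k+s(y-y_k))+q_k+s(q-q_k)\big),\qquad0\le s\le1,$$
lies in $\operatorname{gph}G$. Test the normal $(y_k^*,z_k^*)$ along this curve as $s\downarrow0$. Strict differentiability of $g$ and boundedness of $\{z_k^*\}$ give
$$\langle z_k^*,T(y-\bar y)+q-\bar q\rangle\le\varepsilon_k,$$
where $\varepsilon_k\to0$ does not depend on $(y,q)$. By (5.3),
$$c\|z_k^*\|\le\varepsilon_k+\big\|z_k^*|_E\big\|\to0,$$
which proves (i).

For (ii), the Robinson–Ursescu and Lyusternik–Graves theorems [9,20] show that $S$ is Lipschitz-like around $(0,\bar y)$ if and only if $K=Z$. Condition (5.2) says that no nonzero functional is nonnegative on $K$. Since the Lipschitz-like property implies robustness, the "only if" part follows.

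Conversely, let $\bar y$ be robust, so that (5.3) holds, and suppose that $K\ne Z$. Then $0\notin\operatorname{int}\operatorname{cl}K_1$ by (P3). Separation gives unit functionals $z_k^*$ whose suprema over $K_1$ tend to zero. By (5.3), $\liminf_k\|z_k^*|_E\|\ge c$. Any weak$^*$ cluster point of $\{-z_k^*\}$ is therefore nonzero and nonnegative on $K$, contrary to (5.2). $\square$

For equations, once (5.1) is known, what remains is a topological condition on a mapping with finite-dimensional range.

**Theorem 5.3** (Robust solutions of differentiable equations). *Let $Y$ and $Z$ be arbitrary Banach spaces, and let $H\equiv\{0\}$. The solution $\bar y$ is robust if and only if both of the following conditions hold.*

(i) *The range $T(Y)$ has a finite-dimensional complement $E$ in $Z$.*

(ii) *With $M:=g^{-1}(E)$, for every neighborhood $U$ of $\bar y$ there is $\eta>0$ such that each continuous mapping $\phi\colon M\cap U\to E\cap\eta\mathbb B$ coincides with $g$ at some point.*

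**Proof.** Condition (i) is necessary by Corollary 5.2, so we assume it. Then $T(Y)$ is closed, and the projection $\Pi$ onto $E$ along $T(Y)$ is continuous.

Suppose that (ii) holds. The Bartle–Graves theorem gives a continuous right inverse $J\colon T(Y)\to Y$ of $T$ with $\|J(z)\|\le\kappa\|z\|$. Choose $\delta,r_0>0$ such that $4\kappa\delta\|I-\Pi\|\le1$ and $h$ is $\delta$-Lipschitzian on $B(\bar y,2r_0)$.

Let $0<r\le r_0$ and $f\in\mathcal P(\delta,\eta)$, and put $\Lambda:=(I-\Pi)(g-f)$. Starting from $y_0=m\in M\cap B(\bar y,r)$, iterate $y_{k+1}:=y_k-J(\Lambda(y_k))$. Then
$$\Lambda(y_{k+1})=(I-\Pi)\big[(h-f)(y_{k+1})-(h-f)(y_k)\big],\qquad\|\Lambda(y_0)\|\le\|I-\Pi\|\,\eta .$$
For small $\eta$ the iterates stay in $B(\bar y,2r)$, and $\|\Lambda(y_{k+1})\|\le\frac12\|\Lambda(y_k)\|$. They converge uniformly in $m$ to a continuous function $\zeta(m)$ satisfying $\Lambda(\zeta(m))=0$ and $\|\zeta(m)-m\|=O(\eta)$.

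The mapping $\phi(m):=g(m)-(g-f)(\zeta(m))$ is thus continuous, $E$-valued, and uniformly $O(\eta)$. For small $\eta$, condition (ii) provides $m$ with $\phi(m)=g(m)$, and then $\zeta(m)$ solves (1.3). Since $\delta$ does not depend on $r$, the solution $\bar y$ is robust.

Suppose now that (ii) fails for some $U$, and hence for all smaller neighborhoods. Equip $E$ with a Euclidean norm $|\cdot|$. Given $\varepsilon>0$, shrink $U$ so that $g=\Pi h$ is $\varepsilon$-Lipschitzian on $M\cap U$. Given $\eta>0$, take a continuous $\phi$ with $|\phi|\le\eta$ and $\phi\ne g$ throughout $M\cap U$.

A partition of unity gives a locally Lipschitzian mapping $v\colon M\cap U\to E$ within distance $1/4$ of $(g-\phi)/|g-\phi|$. Then $v$ never vanishes, and $\langle v,g\rangle>0$ wherever $|g|\ge2\eta$.

Let $\rho(m)$ be the supremum of those $r\le1$ for which $v$ is $(1/r)$-Lipschitzian on the open $r$-ball of $M\cap U$ around $m$. The function $\rho$ is positive and $1$-Lipschitzian. Separating the cases $\|m-m'\|<\rho(m)$ and $\|m-m'\|\ge\rho(m)$, we see that $\rho v$ is $4$-Lipschitzian.

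Let $P$ be the metric projection of $E$ onto its ball of radius $2\eta$, and put $f:=P\circ g-\gamma\rho v$. For small $\gamma>0$ this mapping is $2\varepsilon$-Lipschitzian and bounded by $3\eta$. Moreover,
$$g-f=(g-P\circ g)+\gamma\rho v\ne0\quad\text{on }M\cap U,$$
because the first term vanishes where $|g|\le2\eta$ and is a positive multiple of $g$ elsewhere.

Extend $f$ coordinatewise to a mapping $Y\to E$. This increases the two bounds by a factor depending only on $E$. Every solution of $f(y)=g(y)$ lies in $M$, so there is none in $U$. Since $\eta$ and $\varepsilon$ were arbitrary, $\bar y$ is not robust. $\square$

**Remark 5.4** (Comparison with known results and scope). In [15, Theorem 4.10], PSNC is deduced from a Lipschitzian estimate for the solution map. For the systems covered by Corollary 5.2, it follows from the existence of perturbed solutions alone. For these systems, the coderivative condition (5.2) leaves only two possibilities. Either $S$ is Lipschitz-like around $(0,\bar y)$, or all solutions near $\bar y$ can be erased by an arbitrarily small Lipschitzian perturbation.

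We do not know whether the unconditional basis in Theorem 5.1(a) is needed, and we have not tried to optimize the constant in (4.2). Variational inequalities with general nonmonotone bases lie outside our characterizations, although Theorem 3.1 applies to their solution maps.
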